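# The Choice of Code Trees for Limited Computational Resources: A Phase Transition for Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a tree-search decoder gains by choosing its code tree after seeing the channel output. The decoder has $K$ orderings of the $n$ coordinates, which may depend on the reliabilities. Along each ordering it keeps at most $L$ candidates per prefix, selected without the later hard decisions. We fix the error probability and a binary-input memoryless symmetric channel other than an erasure channel. We optimize over all codes, linear or not, that are within $n^\delta$ bits of the normal approximation. For $\log K=n^a$ with $0\le a<1/2$, the least $\log L$ is $n^{\theta+o(1)}$, where $\theta=\min\{1-\delta,(1-a)/2\}$ if $1/2<\delta<1$, and $\theta=1/2$ if $0<\delta<1/2$. Thus the choice of a tree can reduce $\log L$ from about $n^{1/2}$ to about $n^{1/4}$, and this gain disappears abruptly at the normal approximation. The converses apply to this class of decoders only.

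## I. Introduction

Random codes under maximum likelihood (ML) decoding attain the normal approximation [2], the usual benchmark at finite blocklength. Bacınoğlu [1] asked how closely this performance can be approached under a hard limit on computation. His scheme uses a random tree code with an optimized branching profile, decoded by stack-based sequential decoding with give-up (SSDGU). He also posed the problem of minimizing the limit for a given rate and error probability.

In that problem the tree is fixed before transmission. However, every ordering of the coordinates presents a code as a different tree. Ordered statistics decoding [3] chooses the ordering from the reliabilities, and information set decoding [4] tries many orderings. Sequential search is expensive when noise accumulates along the ordering, so a well-chosen ordering might avoid most of the cost. The limits of tree search therefore cannot be read off from a single tree.

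In this paper, we determine the exponent of the least computation when the decoder may use the best of $K$ orderings. The channel is binary-input, memoryless and symmetric (BMS), and is not an erasure channel. The error probability is fixed. Let $\Delta$ be the backoff in bits from the normal approximation. There are two regimes.

- If $\Delta$ is slightly larger than $\sqrt n$, choice helps. We construct linear codes with limit about $2^{n^{1/4}}$, for which the decoder finds a good ordering by itself. If every available ordering is charged for, the optimal total cost $KL$ is $2^{n^{1/3+o(1)}}$.
- If $\Delta$ is slightly smaller than $\sqrt n$, every code needs $KL\ge2^{n^{1/2-o(1)}}$. A single random tree code of [1] attains this exponent.

The second statement is our main contribution. When the noise is barely decodable, the Fano metric of the transmitted word must be near zero at the midpoint of some ordering, and it cannot be much larger elsewhere. For one ordering this contradicts the central limit theorem. For many orderings it does not, since a maximum of many Gaussian variables can be much more concentrated than each of them [18]. We exclude this possibility through the submodularity of entropy, using an argument of Razborov [16] from formula complexity.

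The converses of Jacobs and Berlekamp [6] and Arıkan [7] concern a fixed tree. Our case $K=1$ needs only arguments of that classical kind and serves as a baseline. Trellis bounds such as [8] hold for all orderings, but measure the full trellis rather than the part that is searched. Complexity has also been analyzed for ordered statistics decoding [9], for list and permutation decoding of polar-like codes [10], [11], and for ordering policies in sphere decoding [12]. To our knowledge, no earlier result gives the dependence on $K$ found here. Our construction combines generalized concatenation [13] with the hybrid sequential decoding of [14], [15]. Polar codes with large kernels already reach backoff $n^\delta$, for any $\delta>1/2$, in quasi-linear time [5]. Their decoder is outside our class, and we claim no lower bound for general algorithms.

Section II describes the codes and decoders. Section III contains the results and proofs. Section IV evaluates the exponents, and Section V concludes.

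## II. Descriptions

### A. Channel and encoding

Logarithms are binary, $[n]=\{1,\dots,n\}$ and $\ell=\log n$. The channel and $\epsilon\in(0,1)$ are fixed, and $n$ is sufficiently large. Constants $c>0$ and those in $O(\cdot)$ depend only on the channel and $\epsilon$.

We represent a BMS channel as a mixture of binary symmetric channels. It draws i.i.d. $p_t\in[0,1/2]$ and independent noise bits $e_t\sim\mathrm{Bernoulli}(p_t)$. It outputs $p_t$ and $y_t=x_t\oplus e_t$. Put
$$\imath_t(x')=1+\log\Pr(y_t\mid x',p_t),\qquad \imath_t=\imath_t(x_t),\qquad C=\mathbb E\,\imath_t,\qquad V=\operatorname{Var}\imath_t .$$
Since $\imath_t\le1$ and $\mathbb E\,2^{-\imath_t}\le1$, the Bernstein and Berry–Esseen inequalities apply.

**Throughout, we assume $\Pr(0<p_t<1/2)>0$.** This excludes exactly the erasure channels, including the two trivial ones. Fix $p_0,\alpha>0$ such that
$$J=\{t:p_0\le p_t\le1/2-p_0\}$$
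has at least $\alpha n$ elements except with exponentially small probability. On $J$, the weights $\gamma_t=\log((1-p_t)/p_t)$ lie between positive constants $\gamma_-$ and $\gamma_+$.

A code is any map from messages $\mathbf m\in\{0,1\}^k$ to words $\mathbf x\in\{0,1\}^n$. The message is uniform. The code has *backoff at most* $\Delta\ge0$ if
$$k\ge k_\epsilon-\Delta,\qquad k_\epsilon=nC-\sqrt{nV}\,Q^{-1}(\epsilon),$$
where $Q$ is the Gaussian tail function.

In the *random tree code with profile $s$* of [1], the function $s$ is non-decreasing, with $s(0)=0$ and $s(n)=k$. Bit $j$ arrives at the first time $t$ with $s(t)\ge j$. We have $\mathbf x=\mathbf G\mathbf m$, where column $j$ of $\mathbf G$ is zero before that time and all other entries are independent and uniform. A node is a message prefix of length $s(t)$. It *covers* the times at which $s$ has this value and *ends* at the last of them.

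### B. Decoding

**Definition 1.** A *$(K,L)$-search decoder* specifies, for each $\mathbf p$, a collection of $K$ orderings of $[n]$, with repetitions allowed. For each ordering and each of its prefixes $S\subseteq[n]$, it specifies a list of at most $L$ words in $\{0,1\}^S$, determined by $\mathbf p$ and $\mathbf y_S$. A codeword *survives* an ordering if its restriction to every prefix is in the corresponding list. The output is any function of $(\mathbf p,\mathbf y)$ that either gives up or names a message whose codeword survives some ordering.

Computing the lists and choosing among the orderings are free. Random decoders are covered by fixing their randomness.

The SSDGU algorithm uses a cost that is non-decreasing along paths, called an accumulating error cost (AEC) measure in [1]. It repeatedly removes a cheapest node from its stack, returns it if it is terminal, and otherwise inserts its children. It gives up once more than $L$ nodes have been inserted. We break ties by a fixed order.

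This is a $(1,L)$-search decoder. Indeed, the relative order in which nodes ending before $t$ are expanded is determined by $\mathbf p$ and $\mathbf y_{1:t}$. The list at time $t$ comes from the first $L$ nodes covering $t$ that this order produces.

Definition 1 also includes the $M$-algorithm, ordered statistics decoding with $L$ test patterns, noise guessing with abandonment [19], and Prange's algorithm with $K$ information sets.

**Definition 2.** $L^*(n,\Delta,K)$ is the least $L$ for which some code with backoff at most $\Delta$ has a $(K,L)$-search decoder with $\Pr(\hat{\mathbf m}\ne\mathbf m)\le\epsilon$.

## III. Main Results

**Theorem 1.** *Fix $0\le a<1/2$ and $\delta\in(0,1)\setminus\{1/2\}$. Then $\log L^*(n,n^\delta,\lceil2^{n^a}\rceil)=n^{\theta+o(1)}$ and $\min_K\log\big(KL^*(n,n^\delta,K)\big)=n^{\theta'+o(1)}$, where*
$$\theta=\begin{cases}\frac12,&\delta<\frac12,\\[2pt] \min\{1-\delta,\frac{1-a}2\},&\delta>\frac12,\end{cases}\qquad\quad \theta'=\begin{cases}\frac12,&\delta<\frac12,\\[2pt] \frac13,&\frac12<\delta\le\frac23,\\[2pt] 1-\delta,&\delta>\frac23.\end{cases}$$

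*Proof.* We use Theorems 2–4 below. For $\delta<1/2$, combine Theorems 2(i) and 4. For $\delta>1/2$, Theorem 3 gives both lower bounds. The upper bounds follow from Theorem 2(ii) with $B=\lfloor n^{2\delta-1}/\ell^3\rfloor$ and Theorem 2(iii) with $B=\max\{1,\lfloor n^a/\ell\rfloor\}$. Take $a=1/3$ to obtain $\theta'\le1/3$. ∎

### A. Achievability

The building block is a threshold decoder for one tree.

**Lemma 1.** *Let $\ell^3/2\le n_0\le n$, $w=\lceil\ell\sqrt{n_0}\rceil$ and $\nu=\lceil3\ell\rceil$. Take integers $1\le k_0\le n_0C+w$ and $3w\le s_0\le5w$. Consider the random tree code of length $n_0$ with*
$$s(t)=\min\{k_0,\lfloor tC\rfloor+s_0\},\qquad t\ge1,$$
*and put $I=\sum_{t\le n_0}\imath_t$. There is an AEC measure such that, for any message, the following hold together with probability at least $1-3n^{-2}$:*

- *$|I-n_0C|\le w$, and no wrong terminal node has cost $0$.*
- *If $I\ge k_0+\nu$, then SSDGU with limit $2^{13w}$ returns the transmitted message with cost $0$.*

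*Proof.* For a path $\mathbf x'$, put $\Gamma(u,t)=\sum_{u<t'\le t}\imath_{t'}(x'_{t'})-s(t)+s(u)$. Give a path of length $t$ cost $0$ if $\Gamma(u,t')\ge-7w$ for all $0\le u<t'\le t$. When $t=n_0$, require also that $\Gamma(u,n_0)\ge\nu$ whenever $s(u)<k_0$. Give all other paths cost $1$. This is an AEC measure.

By Bernstein's inequality, with probability at least $1-n^{-2}$ every interval sum of $\imath_t-C$ has magnitude at most $w$. The true path then has $\Gamma(u,t)\ge-6w-1$. For $u\ge1$ with $s(u)<k_0$, it has
$$\Gamma(u,n_0)\ge(n_0-u)C-w-(n_0C+w)+(uC-1+3w)\ge\nu .$$
So it has cost $0$ if $I\ge k_0+\nu$.

At most $2^{s(t)-s(u)}$ wrong nodes end at $t$ and have their first wrong bit arriving at $u+1$. On $(u,t]$, the coded bits of each are uniform and independent of the output. Markov's inequality gives
$$\Pr(\Gamma(u,t)\ge z)\le2^{-z-s(t)+s(u)}.$$
Hence a wrong terminal node of cost $0$ exists with probability at most $n2^{-\nu}\le n^{-2}$. Also, more than $n^42^{7w}$ wrong nodes have cost $0$ with probability at most $n^{-2}$.

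If the true path has cost $0$, only nodes of cost $0$ are expanded. Each node, including the root, has at most $2^{5w+1}$ children. Thus fewer than $2^{13w}$ nodes are inserted. ∎

**Theorem 2.** *Let $1\le B\le n/\ell^3$ be an integer. There are linear codes and $(K,L)$-search decoders with error probability at most $\epsilon$ and each of the following sets of parameters:*

*(i) $K=1$, backoff $O(\ell)$ and $\log L=O(\ell\sqrt n)$;*

*(ii) $K=1$, backoff $O(\ell\sqrt{nB})$ and $\log L=O(\ell\sqrt{n/B})$;*

*(iii) $K=B!$, backoff $O(\ell^2(\sqrt n+B))$ and $\log L=O(\ell\sqrt{n/B})$.*

*In (iii), the decoder needs at most $B^2$ runs of SSDGU.*

*Proof.* For (i), apply Lemma 1 with $n_0=n$ and $k_0=\lfloor k_\epsilon-4\ell\rfloor$. The Berry–Esseen inequality gives $\Pr(I<k_0+\nu)\le\epsilon-c\ell/\sqrt n$.

For the other parts, use $B$ blocks of length $n_0=\lfloor n/B\rfloor$ and set the remaining coordinates to zero. Put
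$$z_l=\lfloor n_0C-w\rfloor+l\nu,\qquad 0\le l\le l_*=\lfloor2w/\nu\rfloor .$$
Give each block $z_0-\nu$ private bits, encoded as in Lemma 1 with $s_0=3w$. Decoding the blocks in turn proves (ii).

For (iii), add $l_*$ layers. Layer $l$ is a Reed–Solomon code of length $B$ over $\mathbb F_{2^\nu}$ with dimension
$$k_l=\max\{0,\lfloor B\Pr(I\ge z_l)-\ell\sqrt B\rfloor\},\qquad l\ge1 .$$
Each block receives one symbol of each layer, as additional input bits arriving at time $1$. If all but the first $l$ layers are known and subtracted, the block is a code of Lemma 1 with $z_l-\nu$ bits and $s_0=3w+l\nu$.

With probability $1-O(1/n)$, the conclusions of Lemma 1 hold for every block and every $l$. By Hoeffding's inequality, we may also assume that for each $l\ge1$ at least $k_l$ blocks have $I\ge z_l$.

After $j-1$ blocks are decoded, erasure decoding recovers every layer with $k_l<j$. The unknown layers are the first $l(j)=\#\{l\ge1:k_l\ge j\}$. At least $j$ blocks have $I\ge z_{l(j)}$, so one of them is still undecoded. Run SSDGU on the undecoded blocks, and accept any output of cost $0$. Such an output exists, and every such output is correct. Hence all blocks are decoded in at most $B^2$ runs. Along a fixed ordering of the blocks, the procedure is a $(1,L)$-search, so $K=B!$ suffices.

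Finally, $\nu\sum_{l\ge1}\Pr(I\ge z_l)\ge\mathbb E\min\{I,z_{l_*}\}-z_0-\nu\ge n_0C-z_0-O(\nu)$. Therefore
$$k=B(z_0-\nu)+\nu\sum_{l\ge1}k_l\ge nC-O(B\nu+w\ell\sqrt B),$$
which gives the stated backoff. ∎

### B. A converse for every backoff

Fix a code and a search decoder. For $T\subseteq[n]$, let $2^{-g(T)}$ be the fraction of messages whose codewords agree with the transmitted word on $T$. Define
$$F(T)=\sum_{t\in T}\imath_t-g(T),\qquad \mu=\sum_{t=1}^n\imath_t-k\le F([n]).$$
Thus $F$ is the Fano metric of the transmitted word, in the form given by Massey [20].

**Lemma 2.** *Condition on $\mathbf p$, and let $u>0$.*

*(a) For every $T$, $\Pr(\hat{\mathbf m}=\mathbf m,\ F(T)>\mu+u)\le2^{-u}$.*

*(b) Let $\emptyset=S_0\subset\dots\subset S_N$ be prefixes of one ordering, and put $\xi_j=F(S_j)-F(S_{j-1})$. For every $\mathcal J\subseteq[N]$,*
$$\Pr\Big(\mathbf x\text{ survives the ordering},\ \sum_{j\in\mathcal J}(\xi_j+\log L)<-u\Big)\le2^{-u}.$$

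*Proof.* We have $\Pr(\mathbf x_T,\mathbf y_T)=2^{F(T)-|T|}$ and $\Pr(\mathbf m,\mathbf y)=2^{\mu-n}$. Each output is decoded to at most one message, so
$$\mathbb E\big[\mathbb I_{\{\hat{\mathbf m}=\mathbf m\}}2^{F(T)-\mu}\big]\le\sum_{\mathbf y}2^{|T|-n}\Pr(\mathbf y_T)=1 .$$
Markov's inequality gives (a).

Given the inputs and outputs on $S_{j-1}$, those on $S_j\setminus S_{j-1}$ have probability $2^{\xi_j-|S_j\setminus S_{j-1}|}$. Hence $2^{-\xi_j}\mathbb I_{\{\mathbf x_{S_j}\text{ is listed}\}}$ has conditional mean at most $L$. Multiply over $j\in\mathcal J$ and apply Markov's inequality. ∎

**Theorem 3.** *For all $\Delta\ge0$ and $K\ge1$,*
$$\log\big(2L^*(n,\Delta,K)\big)\ge c\min\left\{\frac n{\Delta+\sqrt n},\ \sqrt{\frac n{\log2K}}\right\}.$$

*Proof.* Put $\lambda=\log2L$ and $N=\lfloor\alpha n/\lceil c_1\lambda^2\rceil\rfloor$. Fix $u$ with $4\cdot2^{-u}<1-\epsilon$. By Chebyshev's inequality, there is a constant $c_2$ with $\Pr(\mu+u>\Delta+c_2\sqrt n)\le2^{-u}$. It suffices to refute
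$$N\ge\log K+u\quad\text{and}\quad N\lambda\ge\Delta+c_2\sqrt n. \tag{1}$$

When $|J|\ge\alpha n$, cut each ordering into $N$ pieces, each containing at least $c_1\lambda^2$ elements of $J$. Given $\mathbf p$ and $\mathbf m$, the increments $\xi_j$ are independent. For a large constant $c_1$, the Berry–Esseen inequality on $J$ gives $\Pr(|\xi_j|\le10\lambda)\le1/16$. Call an ordering *flat* if at least $N/2$ of its increments satisfy $|\xi_j|\le10\lambda$. A flat ordering exists with probability at most $K2^N16^{-N/2}\le2^{-u}$.

Next, apply Lemma 2(b) to all orderings and all $\mathcal J$. Except with probability $2^{-u}$, every ordering that $\mathbf x$ survives has
$$\sum_j\max\{-\xi_j,0\}\le N\lambda+\log K+u\le2N\lambda .$$
By Lemma 2(a), correct decoding implies $\sum_j\xi_j=F([n])\le N\lambda$, except with probability $2\cdot2^{-u}$. These bounds give $\sum_j|\xi_j|\le5N\lambda$, so the ordering is flat. Thus $\Pr(\hat{\mathbf m}=\mathbf m)\le4\cdot2^{-u}+o(1)<1-\epsilon$, which refutes (1). ∎

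Even at $\Delta=0$, Theorem 3 gives only $\log(KL)\ge cn^{1/3}$. To go further we must relate the values of $g$ along different orderings.

### C. Submodular inequalities and Gaussian maxima

For a set function $f$, a *gap* is a quantity $f(A)+f(B)-f(A\cup B)-f(A\cap B)$. All gaps vanish if $f$ is additive.

Sets $S_1,\dots,S_q$ partition $[n]$ into *atoms* according to the pattern of membership. A *configuration* consists of these sets and a union $U$ of atoms. Its *derived sets* are $\Lambda_j$, $T_j(U)$ and $T_j(U^c)$, where
$$\Lambda_j=\Big\{t:\sum_i1_{S_i}(t)\ge j\Big\},\qquad T_j(U)=\Lambda_{j+1}\cup(U\cap\Lambda_j).$$
Here $\Lambda_0=[n]$ and $\Lambda_{q+1}=\emptyset$. The sets $T_j(U)$ are nested and satisfy
$$\sum_{j=0}^q1_{T_j(U)}=\sum_{i=1}^q1_{S_i}+1_U. \tag{2}$$
Define
$$\Psi_f=4q\sum_{i=1}^qf(S_i)+f(\emptyset)+f([n])-(4q-2)\sum_{j=1}^qf(\Lambda_j)-\sum_{j=0}^q\big[f(T_j(U))+f(T_j(U^c))\big]. \tag{3}$$

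**Lemma 3.** *$\Psi_f$ is a nonnegative combination of gaps with total coefficient $O(q^3)$. The combination does not depend on $f$. Consequently, adding an additive function to $f$ leaves $\Psi_f$ unchanged. Moreover, for every code, fixed configuration and $h>0$,*
$$\Pr(\Psi_g<-h)\le2^{-ch/q^3}.$$

*Proof.* Write $X\preceq Y$ if $Y-X$ is a nonnegative combination of gaps, and call its total coefficient the weight. Put
$$D=\sum_if(S_i)-\sum_{j=1}^qf(\Lambda_j),\qquad \kappa(U)=\sum_{j=0}^q\big[f(T_j(U))+f(T_j(U^c))-f(\Lambda_j)-f(\Lambda_{j+1})\big].$$
Then $\Psi_f=4qD-\kappa(U)$, $\kappa(U)=\kappa(U^c)$ and $\kappa(\emptyset)=0$. Each $T_j$ preserves unions and intersections, so a gap of $\kappa$ is a sum of $2(q+1)$ gaps of $f$.

First, any $q+1$ sets can be sorted into a nested family by $O(q^2)$ replacements of a pair by its union and intersection. Sorting $S_1,\dots,S_q,S_i$ gives the sets $T_j(S_i)$. Sorting $(S_{i'})_{i'\ne i},\emptyset,[n]$ gives the sets $T_j(S_i^c)$. Adding the two resulting inequalities gives $\kappa(S_i)\preceq2D$, with weight $O(q^2)$.

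The second step is Razborov's argument [16]. Let $R_i$ be a uniformly random union of atoms of $S_1,\dots,S_i$, so that $\kappa(R_0)=0$. The set $R_i$ has the law of $(R\cap S_i)\cup(R'\cap S_i^c)$, where $R,R'$ are independent copies of $R_{i-1}$. Also $\kappa(R'\cap S_i^c)=\kappa(R'^c\cup S_i)$, and $R'^c$ has the law of $R$. Hence
$$\mathbb E\kappa(R_i)\preceq\mathbb E[\kappa(R\cap S_i)+\kappa(R\cup S_i)]\preceq\mathbb E\kappa(R_{i-1})+\kappa(S_i).$$
With the first step, this gives $\mathbb E\kappa(R_q)\preceq2qD$, with weight $O(q^3)$.

The last step is a sampling argument as in [17]. Put $A=R_q\cap U$, $B=R_q\setminus U$, $A'=U\setminus A$ and $B'=U^c\setminus B$. Each of $A\cup B$, $A'\cup B$, $A\cup B'$, $A'\cup B'$ has the law of $R_q$. Pairing the first two and the last two gives
$$4\mathbb E\kappa(R_q)\succeq\mathbb E[\kappa(U\cup B)+\kappa(B)+\kappa(U\cup B')+\kappa(B')]\succeq2\kappa(U).$$
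So $\kappa(U)\preceq4qD$, with weight $O(q^3)$.

Finally, a gap $X$ of $g$ satisfies
$$\mathbb E\,2^{-X}=\mathbb E\,\frac{\Pr(\mathbf x_A)\Pr(\mathbf x_B)}{\Pr(\mathbf x_{A\cup B})\Pr(\mathbf x_{A\cap B})}\le1 .$$
Convexity gives $\mathbb E\,2^{-c\Psi_g/q^3}\le1$, and Markov's inequality finishes the proof. ∎

We also need a standard entropy increment argument (compare [21]).

**Lemma 4.** *Let $S,S_1,\dots,S_q$ be i.i.d. random subsets of a set with at most $n$ elements. Let $P$ average a function over each atom of $S_1,\dots,S_q$. Then $\mathbb E\|1_S-P1_S\|^2\le n\ell/q$.*

*Proof.* Put $S_{q+1}=S$ and choose an element $t$ uniformly. Consider the entropy of $1_{S_j}(t)$ given all the sets and $1_{S_1}(t),\dots,1_{S_{j-1}}(t)$. These entropies are non-increasing in $j$ by exchangeability, and their sum is at most $\ell$. So the last is at most $\ell/q$. Now use that $z(1-z)$ is at most the binary entropy of $z$. ∎

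The next lemma is the core of the converse. Put $\tau=\ell^{-40}$ and $q_1=\lceil\ell^3\rceil$.

Let $b\le n$, and let $\Phi$ be a $b\times n$ matrix with operator norm at most $n^{-1/2}$. Write $\varphi(T)=\Phi1_T$, and assume $\varphi([n])=0$. Given a nonempty family $\mathcal F$ of sets, call a configuration *linear* if it has $q_1$ sets from $\mathcal F$ and, for some $\mathbf z\in\mathbb R^b$, the set $U$ is the union of the atoms $A$ with $\langle\mathbf z,\varphi(A)\rangle>0$.

**Lemma 5.** *Let $\mathcal T$ contain $\mathcal F$ and the derived sets of all linear configurations. Suppose that $f(\emptyset),f([n])\le\tau$, and that $\Psi_f\ge-\tau$ for all linear configurations. For a standard Gaussian $W\in\mathbb R^b$, put*
$$M_0=\max_{S\in\mathcal F}\big(\langle W,\varphi(S)\rangle-f(S)\big),\qquad M=\max_{T\in\mathcal T}\big(\langle W,\varphi(T)\rangle-f(T)\big).$$
*If $\Pr(-\tau\le M_0\le M\le\tau)\ge1-\tau$, then $\min_{S\in\mathcal F}\|\varphi(S)\|^2=O(1/\ell)$.*

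*Proof.* Put $v=\ell^{-9}$ and $q=q_1$. We prove a more general inequality. Let $W$ be standard Gaussian on a subspace $H$ of dimension $r$, with orthogonal projection $\Pi$. Let $S$ attain $M_0$, with fixed tie-breaking, and put $\rho^2=\mathbb EM_0^2+\mathbb EM^2$. We claim that, for every $f$ with the stated bounds on $f(\emptyset)$, $f([n])$ and $\Psi_f$,
$$\mathbb E\|\Pi\varphi(S)\|^2\le\eta\lceil\log(r+1)\rceil+\rho^2/v^2, \tag{4}$$
where $\eta=O(\ell^{-2})$ does not depend on $H$ or $f$.

We use induction on $r$. The claim is trivial if $r=0$. It is also trivial if $\rho\ge v$, since $\|\varphi(S)\|\le1$. So assume $r\ge1$ and $\rho<v$.

*The maximizer has small $f$.* The gradient of $M_0$ on $H$ is $\Pi\varphi(S)$ almost everywhere. Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb E\langle W,\varphi(S)\rangle=\mathbb E[(\|W\|^2-r)M_0]\le\sqrt{2r}\,v .$$
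Therefore $\mathbb Ef(S)\le3\sqrt r\,v$. Also, $f(T)\ge-\mathbb EM\ge-v$ for every $T\in\mathcal T$.

*The atoms have small total norm.* Take copies $S_1,\dots,S_q$ of $S$, independent of each other and of $W$. Put $\Sigma=\sum_A\|\Pi\varphi(A)\|$, where the sum is over their atoms. Let $U$ be the union of the atoms with $\langle W,\varphi(A)\rangle>0$. By (2) and the definition of $M$,
$$\mathbb E\sum_{j=0}^qf(T_j(U))\ge\frac{\mathbb E\Sigma}{\sqrt{2\pi}}-(q+1)v .$$
Insert these bounds in (3) and use $\Psi_f\ge-\tau$. We obtain
$$\mathbb E\Sigma=O(q^2\sqrt r\,v). \tag{5}$$

*Half of the dimensions can be discarded.* Call an atom *heavy* if $\|\Pi\varphi(A)\|>\sqrt r\,|A|/n$. Heavy atoms contain at most $n\Sigma/\sqrt r$ elements in total. On the span of the indicators of the other atoms, the operator $\Pi\Phi$ has squared Frobenius norm
$$\sum_{A\text{ not heavy}}\frac{\|\Pi\varphi(A)\|^2}{|A|}\le\frac{\sqrt r\,\Sigma}n .$$
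Let $H'\subseteq H$ be spanned by its top $\lfloor r/2\rfloor$ left singular vectors, with projection $\Pi'$. On the same span, $(\Pi-\Pi')\Phi$ has squared operator norm at most $2\Sigma/(n\sqrt r)$.

Split $1_S$ into $1_S-P1_S$, the part of $P1_S$ on heavy atoms, and the rest of $P1_S$. This gives
$$\|(\Pi-\Pi')\varphi(S)\|^2\le3\left(\frac{\|1_S-P1_S\|^2}n+\frac{\Sigma}{\sqrt r}+\frac{2\Sigma}{\sqrt r}\right).$$
By Lemma 4 and (5), the expectation is $O(\ell/q+q^2v)=O(\ell^{-2})$. Take this bound as $\eta$.

Now condition on $S_1,\dots,S_q$ and on $(\Pi-\Pi')W$. The remaining vector is standard Gaussian on $H'$. The conditioning changes $f$ by an additive function that vanishes at $[n]$, so the hypotheses on $f$ persist. Apply (4) on $H'$ and average. The conditional values of $\rho^2$ average to $\rho^2$, and $\lceil\log(r+1)\rceil$ has dropped by at least one. Adding the discarded part proves (4).

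Finally, take $H=\mathbb R^b$. The variables $M_0$ and $M$ are $1$-Lipschitz in $W$ and have medians in $[-\tau,\tau]$. By Gaussian concentration, their fourth moments are bounded. The Cauchy–Schwarz inequality then gives $\rho^2=O(\sqrt\tau)=O(\ell^{-20})$. So the right side of (4) is $O(1/\ell)$. ∎

### D. The converse at the normal approximation

We use two classical facts. Hoeffding's bound on moment generating functions also holds for sampling without replacement [22]. Tusnády's inequality [23] says that, for a standard Gaussian $W$, some function $X$ of $W$ has law $\mathrm{Bin}(N,1/2)$ and satisfies
$$\big|X-N/2+\sqrt N\,W/2\big|\le1+W^2/8. \tag{6}$$

**Theorem 4.** *If a code with backoff at most $\Delta$ has a $(K,L)$-search decoder with error probability at most $\epsilon$, then, for sufficiently large $n$,*
$$\Delta+\log K+\log L>\frac{\sqrt n}{(\log n)^{2400}} .$$

*Proof.* Suppose instead that $\Delta+\log K+\log L\le\tau^{60}\sqrt n$. Put
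$$h=\tau^2\sqrt n,\quad q_0=\lceil\tau^{-7}\rceil,\quad b=\lfloor\tau^{30}\sqrt n\rfloor,\quad m_0=n\ell/b,\quad G_0=\ell\tau^{30}n^{3/4}.$$
We will construct an instance that contradicts Lemma 5.

*Step 1: Test sets determined by $\mathbf p$.* Assume $|J|\ge\alpha n$. From each ordering, take the shortest prefix containing $\lfloor|J|/2\rfloor$ elements of $J$. Let $\mathcal F$ be the family of these prefixes.

For each $q_0$-tuple from $\mathcal F$, form groups and cells by fixed rules as follows.

- Call an atom *small* if it has fewer than $m_0$ elements of $J$, and *large* otherwise. Bundle small atoms into *groups* with between $m_0$ and $2m_0$ elements of $J$, leaving fewer than $m_0$ such elements over. There are at most $b/\ell$ groups and at most $b/\ell$ large atoms.
- List $J$ atom by atom. Cut the list into $b$ consecutive *cells* of size $m=\lfloor|J|/b\rfloor$, leaving fewer than $b$ elements over. Let $\omega_i(T)$ be the sum of $\gamma_t$ over the elements of $T$ in cell $i$.

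Two kinds of configuration are *admissible*. The first consists of a $q_0$-tuple from $\mathcal F$ and a union of its groups. The second consists of a $q_1$-tuple from $\mathcal F$ and the union of its atoms with $\langle\mathbf z,\omega(A)\rangle>0$, where $\mathbf z\in\mathbb R^b$ and $\omega$ comes from some $q_0$-tuple.

Homogeneous halfspaces cut out at most $(n+1)^b$ subsets of $n$ points in $\mathbb R^b$. Also $(q_0+q_1)\log K\le b$. So there are $2^{O(b\ell)}$ admissible configurations. Let $\mathcal T$ consist of $\mathcal F$ and all their derived sets. Then $\log|\mathcal T|=O(b\ell)$.

*Step 2: Barely decodable noise.* Put $Z(T)=\sum_{t\in T\cap J}\gamma_t(p_t-e_t)$, and let $S^*$ maximize $F$ over $\mathcal F$, with fixed tie-breaking. Let $\mathcal G$ be the event that $|J|\ge\alpha n$ and all of the following hold:
$$F(S^*)\ge-h,\qquad \max_{T\in\mathcal T}F(T)\le\mu+h,\qquad \max_{S\in\mathcal F}|Z(S)|\le G_0,$$
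$$\Psi_g\ge-h\quad\text{for every admissible configuration.}$$
Apply, respectively, Lemma 2(b), Lemma 2(a), Hoeffding's inequality and Lemma 3, with union bounds. Since $b\ell=o(h/q_0^3)$, we get $\Pr(\hat{\mathbf m}=\mathbf m,\mathcal G^c)=O(1/n)$.

Lemma 2(a) with $T=\emptyset$ gives $\Pr(\hat{\mathbf m}=\mathbf m,\mu<-\ell)\le1/n$. The Berry–Esseen inequality gives $\Pr(\mu\ge-\ell)\le1-\epsilon+O(\tau^{60})$. Decoding succeeds with probability at least $1-\epsilon$, so it fails on $\{\mu\ge-\ell\}$ with probability $O(\tau^{60})$. Hence
$$\Pr(\mu\ge0,\mathcal G^c)=O(\tau^{60}).$$
We also have $\Pr(\mu\ge-\ell)\ge1-\epsilon-1/n$, so $|k-nC|=O(\sqrt n)$. The Berry–Esseen inequality now gives $\Pr(2h\le\mu\le3h)\ge c\tau^2$.

By averaging and Markov's inequality, we can fix $\mathbf p$, $\mathbf m$ and the noise outside $J$ so that, conditionally,
$$\Pr(2h\le\mu\le3h)\ge\tau^3,\qquad \Pr(\mu\ge0,\mathcal G^c)\le\tau^5. \tag{7}$$
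From now on only the independent noise on $J$ is random. The event $\mathcal E=\mathcal G\cap\{0\le\mu\le5h\}$ has probability at least $\tau^3/2$. In particular, the conditions on $|J|$ and $\Psi_g$, which are now deterministic, hold.

*Step 3: The best prefix is nearly a union of cells.* The function $f_0=Z-F$ is deterministic and differs from $g$ by an additive function. On $\mathcal E$,
$$f_0(S^*)\le G_0+h,\qquad f_0([n])\le Z([n]),\qquad f_0(T)\ge Z(T)-6h\quad(T\in\mathcal T). \tag{8}$$
For each fixed $T$, we have $\Pr(|Z(T)|>\ell\sqrt n)\le2e^{-c\ell^2}<\Pr(\mathcal E)$. So (8) gives $f_0([n])\le\ell\sqrt n$, and $f_0(T)\ge-2\ell\sqrt n$ for every $T\in\mathcal T$.

Apply Lemma 4 on $J$ to the law of $S^*$ given $\mathcal E$. It yields a fixed tuple $S_1,\dots,S_{q_0}$ from the support of this law such that
$$\mathbb E\big[\|1_{S^*}-P1_{S^*}\|^2\mid\mathcal E\big]\le n\ell/q_0, \tag{9}$$
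where norms and averages are taken within $J$. We use the groups and cells of this tuple from now on.

Let $N_0$ be the number of groups, and let $U$ be the union of the groups with positive $Z$. Then $\mathbb EZ(U)\ge cN_0\sqrt{m_0}$. Changing one noise bit changes $Z(U)$ by at most $\gamma_+$. By the bounded differences inequality, some outcome in $\mathcal E$ has $Z(U)\ge cN_0\sqrt{m_0}-\ell\sqrt n$. For that outcome, (2) and (8) give
$$\sum_jf_0(T_j(U))\ge cN_0\sqrt{m_0}-O(q_0G_0).$$
By (3) and $\Psi_{f_0}\ge-h$, the left side is at most $O(q_0^2G_0)$. Hence the number of elements of $J$ in small atoms is at most
$$(2N_0+1)m_0=O(q_0^2G_0\sqrt{m_0}+m_0)=O(\ell^{3/2}\tau n)=o(n).$$

Let $\mathcal F'$ consist of the $S\in\mathcal F$ with $\|1_S-P1_S\|^2\le n/\ell$. By (9), $\Pr(\mathcal E,S^*\notin\mathcal F')\le\tau^5$.

Within $J$, each $S\in\mathcal F'$ differs from a union of atoms in at most $2n/\ell$ positions. At most $2b/\ell$ cells meet a large atom without lying inside it. Consequently,
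$$\text{each }S\in\mathcal F'\text{ differs within }J\text{ from a union of cells in }o(n)\text{ positions,} \tag{10}$$
uniformly in $S$.

*Step 4: A Gaussian representation.* Generate the noise in the cells as follows. Mark each position independently with probability $2p_0$. An unmarked position is in error with probability $(p_t-p_0)/(1-2p_0)$. Put the $N_i$ marked positions of cell $i$ in uniformly random order. Take an independent standard Gaussian $W\in\mathbb R^b$, and obtain $X_i$ from $(N_i,W_i)$ by (6). Among the marked positions, exactly the first $X_i$ are errors. Marked positions thus carry independent fair bits, so the noise has the correct law.

Put $X_i^0=\max\{0,\lfloor N_i/2-\ell\sqrt m\rfloor\}$. Let $\mathcal B$ record the marks, the noise at all other positions, and the set of the first $X_i^0$ marked positions in each cell. Then $W$ is independent of $\mathcal B$. Let $F^0$ be the value of $F$ when each $X_i$ is replaced by $X_i^0$. Define
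$$\widetilde F(T)=F^0(T)-\sum_i\Big(\frac{N_i}2-X_i^0-\frac{\sqrt{N_i}}2W_i\Big)\frac{\omega_i(T)}m=\langle W,\psi(T)\rangle-f_1(T),$$
where $\psi_i(T)=\sqrt{N_i}\,\omega_i(T)/(2m)$. The function $f_1$ is determined by $\mathcal B$ and differs from $g$ by an additive function.

Let $T\in\mathcal T$ be random and determined either by the noise or by $(\mathcal B,W)$. We claim that
$$\Pr\big(|F(T)-\widetilde F(T)|>h\big)=O(1/n). \tag{11}$$

Condition on all $N_i$ and $W_i$. Except with probability $O(1/n)$, they satisfy $N_i\ge p_0m$ and $|W_i|\le\ell$. Then $r_i=X_i-X_i^0$ lies in $[0,2\ell\sqrt m]$. Let $R_i$ be the marked positions with ranks in $(X_i^0,X_i]$. Writing $\gamma(\cdot)$ for total weight, we have
$$F(T)=F^0(T)-\sum_i\gamma(T\cap R_i).$$

If $T$ is determined by the noise, let $\Omega_i$ be the set of marked errors in cell $i$. Otherwise, let $\Omega_i$ be the set of marked positions of rank above $X_i^0$. In both cases, the $\Omega_i$ are independent uniform subsets of the cells, with fixed sizes at least $p_0m/3$. Given these sets and $T$, the $R_i$ are independent uniform $r_i$-subsets of the $\Omega_i$.

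Two applications of Hoeffding's bound give, with probability $1-O(1/n)$,
$$\Big|\sum_i\gamma(T\cap R_i)-\sum_i\frac{r_i}{|\Omega_i|}\gamma(T\cap\Omega_i)\Big|=O(\ell n^{3/8}),$$
$$\max_{T'\in\mathcal T}\Big|\sum_i\frac{r_i}{|\Omega_i|}\gamma(T'\cap\Omega_i)-\sum_i\frac{r_i}m\,\omega_i(T')\Big|=O(\ell^{3/2}b).$$
The first bound uses $\sum_ir_i\le2\ell n^{3/4}$. In the second, the squared ranges of the sampled terms sum to $O(\ell^2b)$, and we take a union bound over $\mathcal T$. Replacing each $r_i$ by its approximation from (6) costs a further $O(\ell^2b)$. All three errors are $o(h)$, which proves (11).

*Step 5: The contradiction.* Put $\widetilde\mu=\widetilde F([n])+g([n])-k$. It is determined by $\mathcal B$ and $\langle W,\psi([n])\rangle$. By (7) and (11), the event $\{h\le\widetilde\mu\le4h\}$ has probability at least $\tau^3/2$.

Apply (11) to $[n]$, to $S^*$, and to a maximizer of $\widetilde F$ over $\mathcal T$. Outside an event of probability $O(\tau^5)$, the condition $h\le\widetilde\mu\le4h$ implies $\mathcal E$, $S^*\in\mathcal F'$ and
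$$-2h\le\max_{S\in\mathcal F'}\widetilde F(S)\le\max_{T\in\mathcal T}\widetilde F(T)\le7h. \tag{12}$$
We can therefore fix $\mathcal B$ and $\langle W,\psi([n])\rangle$ so that $\widetilde\mu\ge h$, all $N_i\ge p_0m$, and (12) has conditional probability $1-O(\tau^2)$.

Let $\Pi_0$ project onto the orthogonal complement of $\psi([n])$, and put $\varphi=\Pi_0\psi/(\gamma_+\sqrt n)$. Conditionally, the process $\widetilde F/(\gamma_+\sqrt n)$ has the law of $\langle W',\varphi(\cdot)\rangle-f(\cdot)$, with $W'$ standard Gaussian and $f$ deterministic. The hypotheses of Lemma 5 hold for $\mathcal F'$ and $\mathcal T$:

- We have $\varphi([n])=0$. Since $N_i\le m$, the Cauchy–Schwarz inequality in each cell bounds the operator norm by $n^{-1/2}$.
- We have $f(\emptyset)=0$ and $f([n])\le0$, because $\widetilde F([n])\ge\widetilde\mu>0$.
- Linear configurations are admissible, because $\varphi$ is a linear image of $\omega$. So they satisfy $\Psi_f\ge-\tau^2/\gamma_+\ge-\tau$.
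- The probability condition follows from (12).

Thus some $S\in\mathcal F'$ has $\|\varphi(S)\|^2=O(1/\ell)$.

On the other hand, $S$ contains half of $J$. By (10), $\psi(S)$ is within distance $o(\sqrt n)$ of the restriction of $\psi([n])$ to $(1/2+o(1))b$ coordinates. Every coordinate of $\psi([n])$ is at least $c\sqrt m$. So this restriction and its complement have squared norms $s_1,s_2\ge cn$. The squared distance from the restriction to the line through $\psi([n])$ is $s_1s_2/(s_1+s_2)\ge cn/2$. Hence $\|\varphi(S)\|^2$ is bounded below by a positive constant, a contradiction. ∎

Erasure channels must be excluded. For them, listing the unerased coordinates first gives $K=L=1$ for any linear code whenever the codeword is uniquely determined.

## IV. Numerical Examples

Table I evaluates Theorem 1. Its entries are asymptotic exponents and are the same for all channels considered here.

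| | $\delta=0.4$ | $\delta=0.49$ | $\delta=0.51$ | $\delta=0.6$ | $\delta=0.8$ |
|---|---|---|---|---|---|
| $a=0$ | 0.5 | 0.5 | 0.49 | 0.4 | 0.2 |
| $a=1/3$ | 0.5 | 0.5 | 1/3 | 1/3 | 0.2 |
| $a=0.48$ | 0.5 | 0.5 | 0.26 | 0.26 | 0.2 |

*Table I. The exponent $\theta$ in $\log L^*=n^{\theta+o(1)}$ for backoff $n^\delta$ and $2^{n^a}$ orderings.*

For $a=0$, the exponent has no jump at $\delta=1/2$. For $0<a<1/2$, it jumps there by $a/2$. The transition is therefore invisible in the analysis of a single tree.

## V. Conclusion

We determined the exponent of the computation needed by tree search on non-erasure BMS channels at fixed error probability, when the decoder may choose among many orderings. At backoffs slightly above $\sqrt n$, this choice can nearly halve the exponent. At backoffs slightly below $\sqrt n$, a single random tree code attains the optimal exponent of $\log(KL)$ among all codes and all search decoders.

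We did not resolve the transition window $\Delta=n^{1/2+o(1)}$. The power of the logarithm in Theorem 4 was not optimized, and that theorem gives no useful bound at practical blocklengths. Whether the logarithmic factor can be removed for large $K$ is open.
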